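\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{corol}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tX}{\tilde X}
\newcommand{\tY}{\tilde Y}
\newcommand{\tZ}{\tilde Z}

\begin{document}

\title{Secrecy from Weak, Eavesdropped Feedback over Binary Symmetric and Gaussian Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study secret communication when the only way back from the receiver is a weak, noisy and eavesdropped channel, of capacity $C_{BA}$. Any amount of interaction is allowed, and the channel uses in both directions are counted. For Gaussian channels with independent noises, where the receiver's forward signal to noise ratio is $\eta<1$ times the eavesdropper's, we prove that the secrecy capacity is asymptotic to $C_{BA}/(1-\eta)$ as the feedback power vanishes. This holds for every finite gain of the eavesdropper on the feedback link. For a binary symmetric feedback channel of vanishing capacity, we prove that noise at the legitimate end alone is enough. Even if the eavesdropper hears the feedback without error, the secrecy capacity is at least $(1-o(1))C_{BA}$ for every fixed finite forward channel with positive secret-key capacity under public discussion. The constant one is the best possible, and an error free public link of the same capacity can be worse by an arbitrarily large factor. For binary symmetric forward channels with independent noises and a better, but imperfect, eavesdropper, our bounds determine the weak-feedback secrecy capacity within a factor of two.
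\end{abstract}

\begin{IEEEkeywords}
Eavesdropper Channel, Secrecy Capacity, Noisy Feedback, Binary Symmetric Channels, Gaussian Channels.
\end{IEEEkeywords}

\section{Introduction}

A transmitter (Alice) has no positive secrecy rate towards a receiver (Bob) under one-way coding if the eavesdropper (Eve) has the less noisy channel \cite{wyner,ck}. Public discussion can remove this obstacle \cite{maurer,ac}, but it is usually modeled as error free and unlimited.

Amariucai and Wei \cite{aw} charged for the discussion. In their model all links are binary symmetric channels (BSCs), and every channel use counts. They build a public link by channel coding and run Maurer's scheme over it. They also observe that what is optimal for a free public link is no longer optimal, and they leave open an upper bound that accounts for imperfect links. Behind this problem lie two questions. How much secrecy can a noisy feedback channel buy? And is anything lost by first making it error free?

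The upper bounds of \cite{ardest}, for secure rate-limited feedback, and of \cite{ahmadi}, for two independent broadcast channels, do not answer these questions when the feedback is weak. Both contain the conditional mutual information $I(X;Y|Z)$ of the forward channel. With independent noises they therefore stay positive when the feedback disappears, although the secrecy capacity is then zero. Further bounds and schemes for two-way models are found in \cite{gunduz,heyener}, and Gaussian schemes in which a received signal is echoed in \cite{hv,hua}. It is known that noise on \emph{Eve's} copy of the feedback helps \cite{aw,ding}. We shall see that, at a given feedback capacity, noise on \emph{Alice's} copy can help too.

Our limit is related to the capacity per unit cost \cite{verdu}. The minimum energy per secret bit without feedback was found in \cite{gursoy}. The number of key bits per error free public bit was studied for correlated sources, with one-way communication in \cite{lcv1} and with interaction in \cite{lcv2}. The closest precursor of our converse is the relay channel bound of Liu and \"Ozg\"ur \cite{lo}. Their reverse hypercontractivity argument already produces the Gaussian constant $1/(1-\eta)$, for a single error free message. We need such a bound for noisy feedback and arbitrary interaction, together with schemes that meet it.

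Let $C$ be the overall secrecy capacity, and $C_{BA}$ the ordinary capacity of the feedback channel. We prove the following.
\begin{itemize}
\item Let the feedback be a BSC with $C_{BA}\to0$ whose input Eve sees perfectly. For each fixed finite forward channel, either $C=0$ or $C\geq(1-o(1))C_{BA}$. The second case holds exactly when the forward channel has positive secret-key capacity under public discussion, however small (Theorem~\ref{thm:gap}).

\item The constant one cannot be raised. Replacing the feedback channel by an error free public link of the same capacity can lose an arbitrarily large factor, already for binary symmetric forward channels (Corollary~\ref{cor:sep}).

\item For Gaussian channels with independent noises and a stronger Eve on the forward link, we find the exact limit of $C/C_{BA}$ at low feedback power. It is the same for every finite gain of Eve's feedback channel (Theorem~\ref{thm:gauss}).

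\item In the model of \cite{aw}, with Eve's forward channel better than Bob's but not perfect, we determine $C/C_{BA}$ within a factor of two as $C_{BA}\to0$, whatever Eve's feedback channel (Theorem~\ref{thm:two}).

\item All converses come from one bound, which holds at every feedback quality provided the two forward outputs are conditionally independent (Theorem~\ref{thm:upper}). This is a bound of the kind sought in \cite{aw}.
\end{itemize}

Section~\ref{sec:kernel} contains the model, a coding step common to all our schemes, and the upper bound. Sections~\ref{sec:first} and~\ref{sec:second} present two schemes in which Alice never decodes the feedback. Section~\ref{sec:third} adds one in which she does, and Section~\ref{sec:concl} concludes.

\section{The Kernel}\label{sec:kernel}

\subsection{The Model}

Logarithms are natural, and $h$ is the binary entropy function. The forward channel takes Alice's input $X$ to $Y$ at Bob and $Z$ at Eve, with marginal channels $W(y|x)$ and $V(z|x)$. The feedback channel $\tilde W(\tilde y,\tilde z|\tilde x)$ takes Bob's input $\tX$ to $\tY$ at Alice and $\tZ$ at Eve. The two are memoryless and independent. We denote the ordinary capacities by $C_{AB}$, $C_{BA}$ and $C_{BE}$.

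In the \emph{binary model} of \cite{aw}, the symbols are $\pm1$, and the channels to $Y,Z,\tY,\tZ$ are BSCs with independent noises and crossover probabilities $\epsilon_f,\delta_f,\epsilon_b,\delta_b\in[0,\frac12]$. We assume $0<\delta_f<\epsilon_f<\frac12$ and $\epsilon_b<\frac12$, and write
\[
\lambda_B=1-2\epsilon_f,\qquad \lambda_E=1-2\delta_f,\qquad \eta=\lambda_B^2/\lambda_E^2,\qquad \rho=1-2\epsilon_b .
\]
Note that $C_{BA}=\rho^2/2+O(\rho^4)$.

In the \emph{Gaussian model}, after scaling,
\[
Y=\sqrt\eta\,X+\xi_1,\qquad Z=X+\xi_2,\qquad \tY=\tX+\xi_3,\qquad \tZ=g\tX+\xi_4,
\]
where $0<\eta<1$, $0\leq g<\infty$, and the $\xi_i$ are independent standard normal variables. The expected power, averaged over the uses of the link, is at most $P_f>0$ forward and at most $P_b>0$ backward. Thus $C_{BA}=\frac12\log(1+P_b)$.

A protocol makes $n$ forward and $m$ feedback channel uses, in any order fixed in advance. Alice and Bob start with independent private random variables $\omega_A$ and $\omega_B$, the first of which includes the message $S$. Each input is a function of the sender's private variable and of the symbols that the sender has received so far. Eve is passive. The final views are
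\[
A=(\omega_A,\tY^m),\qquad B=(\omega_B,Y^n),\qquad E=(Z^n,\tZ^m).
\]

\begin{defi}
A rate $R$ is achievable if there are protocols with $S$ uniform over $e^k$ values, $k\to\infty$ and $\liminf k/(n+m)\geq R$, for which Bob's error probability and $I(S;E)/k$ tend to zero. The supremum of the achievable rates is $C$ (zero if there are none). We write $C_{\rm pub}$ for the same quantity when the feedback channel is replaced by an error free public link carrying $C_{BA}$ nats per use.
\end{defi}

\subsection{The Overall Secrecy Rate}

Each of our schemes repeats a fixed protocol, which we call a \emph{round}. The following is Maurer's construction \cite{maurer}, with the public message paid for as in \cite{aw}.

\begin{prop}\label{prop:round}
Let $C_{AB}>0$. Suppose that a round makes $n_0$ forward and $m_0$ feedback uses, and gives Alice a variable $U$ in a finite set $\mathcal U$ with $\sigma=H(U|E)-H(U|B)>0$. Then
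\[
C\geq\frac{\sigma}{m_0+n_0+\log|\mathcal U|/C_{AB}} .
\]
\end{prop}
\begin{IEEEproof}
Identify $\mathcal U$ with a cyclic group. If Alice publishes $v+U$ after each round, she creates a memoryless wiretap channel with input $v$ and outputs $(v+U,B)$ and $(v+U,E)$. For a uniform input, the two mutual informations are $\log|\mathcal U|-H(U|B)$ and $\log|\mathcal U|-H(U|E)$. Their difference $\sigma$ is an achievable secrecy rate per round (see \cite{ck}, and \cite{hayashi} for general output alphabets).

After $t$ rounds, Alice sends the $t$ public symbols with a channel code of length $(1+o(1))\,t\log|\mathcal U|/C_{AB}$. Bob decodes them with vanishing error probability. Eve receives a randomized function of these symbols, so her equivocation does not decrease.
\end{IEEEproof}

In our applications, $n_0$ and $\mathcal U$ stay fixed while $m_0$ grows. The forward uses then do not affect the first order of the rate.

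\subsection{An Upper Bound for All Interactive Protocols}

In this subsection the alphabets are finite or the model is Gaussian, and $Y$ and $Z$ are conditionally independent given $X$. We write $QW$ for the output law of $W$ under the input law $Q$, and $Q\times W$ for the joint law.

\begin{defi}
Let $\Gamma$ be the least constant in $[1,\infty)$ such that
\begin{equation}\label{eq:gamma}
D(\mu_Y\|QW)\leq D(\mu_XV\|QV)+\Gamma\,D(\mu\|\mu_X\times W)
\end{equation}
for all laws $\mu$ of $(X,Y)$ and $Q$ of $X$. If there is none, let $\Gamma=\infty$.
\end{defi}

For $\mu=\mu_X\times W$, inequality (\ref{eq:gamma}) says that Eve's channel is less noisy. The last term limits what Bob gains when his noise has an atypical law. The next result is proved in the Appendix.

\begin{prop}\label{prop:eta}
In both the binary and the Gaussian model, $\Gamma\leq1/(1-\eta)$.
\end{prop}

We extend (\ref{eq:gamma}) to blocks by exchanging one output at a time, as is customary for less noisy channels \cite{ck}.

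\begin{prop}\label{prop:tensor}
Let $\Gamma<\infty$. For all laws $\mu$ of $(X^n,\omega,Y^n)$, $\pi$ of $\omega$, and $Q$ of $X^n$,
\[
D(\mu_{\omega Y^n}\|\pi\times QW^n)\leq D(\mu_{X^n}V^n\|QV^n)+\Gamma\,D(\mu\|\mu_{X^n}\times\pi\times W^n).
\]
\end{prop}
\begin{IEEEproof}
Regard $\omega$ as the output of one more channel use, with a single input letter, output law $\pi$, and a constant output at Eve. This channel satisfies (\ref{eq:gamma}) because $\Gamma\geq1$. The argument below uses only (\ref{eq:gamma}) for each coordinate, so we drop $\omega$ from the notation.

Extend $\mu$ and $\mu'=Q\times W^n$ by drawing $Z^n$ from $V^n(\cdot|X^n)$, conditionally independently of $Y^n$. Let $d_i$ be the divergence between the laws of $(Y^i,Z_{i+1}^n)$ under $\mu$ and $\mu'$, and put $O_i=(Y^{i-1},Z_{i+1}^n)$. Given $O_i$, the variable $Z_i$ is obtained from $X_i$ through $V$ under both laws, and $Y_i$ is obtained through $W$ under $\mu'$. Apply (\ref{eq:gamma}) for each value of $O_i$. The chain rule, followed by convexity, gives
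\begin{align*}
d_i&\leq d_{i-1}+\Gamma\,\E_\mu D\big(\mu_{Y_i|X_i,O_i}\|W(\cdot|X_i)\big)\\
&\leq d_{i-1}+\Gamma\,\E_\mu D\big(\mu_{Y_i|X^n,O_i}\|W(\cdot|X_i)\big).
\end{align*}
Since $\mu_{Y_i|X^n,O_i}=\mu_{Y_i|X^n,Y^{i-1}}$, the last divergences add up to $D(\mu\|\mu_{X^n}\times W^n)$.
\end{IEEEproof}

\begin{thm}\label{thm:upper}
Let the forward outputs be conditionally independent, with $\Gamma<\infty$. Every protocol satisfies
\begin{equation}\label{eq:upper}
I(S;B)-I(S;E)\leq m\big[(\Gamma-1)\,I(\tX;\tY,\tZ)+I(\tX;\tY|\tZ)\big],
\end{equation}
where $\tX$ has the time-averaged law of the feedback inputs.
\end{thm}
\begin{IEEEproof}
Let $P$ be the joint law of the views, and let $r(\tilde y,\tilde z)$ be the time-averaged law of the feedback outputs. We run the same protocol over two other feedback channels. Under $P^\circ$, the feedback outputs are drawn from $r$ regardless of the input. Under $P'$, they are drawn from $\tilde W(\tilde z|\tilde x)\,r(\tilde y|\tilde z)$. Only the feedback factors differ among the three laws, so
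\begin{equation}\label{eq:refs}
D(P\|P^\circ)=m\,I(\tX;\tY,\tZ),\qquad D(P\|P')=m\,I(\tX;\tY|\tZ).
\end{equation}

For any variables $O$ and $O'$, put
\[
\Delta(O|O')=\E_P\,D\big(P_{O|O',\tZ^m}\,\|\,P^\circ_{O|O',\tZ^m}\big),
\]
and write $\Delta(O)$ when $O'$ is absent. All these quantities are at most $D(P\|P^\circ)$, which is finite.

Under $P^\circ$, the law of $B$ given $(A,\tZ^m)$ is $P_{\omega_B}\times W^n(\cdot|X^n)$. Under both $P$ and $P^\circ$, the law of $Z^n$ given $(A,B,\tZ^m)$ is $V^n(\cdot|X^n)$. For each value of $(S,\tZ^m)$, apply Proposition~\ref{prop:tensor} with
\[
\mu=P_{X^nB|S,\tZ^m},\qquad \pi=P_{\omega_B},\qquad Q=P^\circ_{X^n|\tZ^m}.
\]
Since $(X^n,S)$ is a function of $A$, convexity bounds the average of the last divergence in that proposition by $\Delta(B|A)$. Averaging therefore gives
\[
I(S;B|\tZ^m)+\Delta(B)\leq I(S;Z^n|\tZ^m)+\Delta(Z^n)+\Gamma\,\Delta(B|A).
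\]
Data processing gives $\Delta(Z^n)\leq\Delta(A)$, and the chain rule gives $\Delta(A)+\Delta(B|A)=\Delta(B)+\Delta(A|B)$. Hence
\[
I(S;B)-I(S;E)\leq I(S;B|\tZ^m)-I(S;Z^n|\tZ^m)\leq(\Gamma-1)\,\Delta(B|A)+\Delta(A|B).
\]
We already know that $\Delta(B|A)\leq D(P\|P^\circ)$. The density
\[
\frac{dP'}{dP^\circ}=\prod_{j=1}^m\frac{\tilde W(\tZ_j|\tX_j)}{r(\tZ_j)}
\]
is a function of $(B,\tZ^m)$. Thus $A$ has the same conditional law given $(B,\tZ^m)$ under $P'$ and under $P^\circ$, and so $\Delta(A|B)\leq D(P\|P')$. Now use (\ref{eq:refs}).
\end{IEEEproof}

\begin{corol}\label{cor:upper}
Under the assumptions of Theorem~\ref{thm:upper}, $C\leq\Gamma C_{BA}$ and $C_{\rm pub}\leq(\Gamma-1)C_{BA}$. In particular, in the binary and Gaussian models,
\begin{equation}\label{eq:explicit}
C\leq\frac{C_{BA}}{1-\eta},\qquad C_{\rm pub}\leq\frac{\eta\,C_{BA}}{1-\eta}.
\end{equation}
\end{corol}
\begin{IEEEproof}
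By Fano's inequality and the secrecy condition, the left side of (\ref{eq:upper}) is $k(1-o(1))$. For the bound on $C$, let Eve discard her feedback output, so that $\tZ$ is constant. For the bound on $C_{\rm pub}$, take $\tX=\tY=\tZ$. Proposition~\ref{prop:eta} then gives (\ref{eq:explicit}).
\end{IEEEproof}

In the binary model, both informations in (\ref{eq:upper}) are largest for a uniform input. Hence we also have $C\leq\Gamma R_{s,u}+(\Gamma-1)C_{BE}$, where $R_{s,u}=h(\epsilon_b+\delta_b-2\epsilon_b\delta_b)-h(\epsilon_b)$ is the unscaled rate of \cite{aw}.

\section{The First Approach: Eavesdropper Hears the Feedback Perfectly}\label{sec:first}

Suppose that $\delta_b=0$. The direct scheme of \cite{aw} then has rate zero, and the reversed scheme has rate at most $C_{\rm pub}$. Since Eve knows everything that Bob sends, one might expect $C=C_{\rm pub}$. We show that this is far from true.

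In this section the forward channel is any finite broadcast channel, and its outputs may be correlated. We call it \emph{key-capable} if its secret-key capacity with unlimited two-way public discussion \cite{maurer,ac} is positive. This implies $C_{AB}>0$. The forward channel of the binary model is key-capable, since its key capacity is $h(\epsilon_f+\delta_f-2\epsilon_f\delta_f)-h(\epsilon_f)>0$ \cite{maurer}. The feedback channel is that of the binary model.

The scheme has two stages. First, Alice prepares many random signs, one of which Bob happens to know while Eve does not. Second, Bob points at that sign with a signal too weak for Alice to locate. She multiplies the output for \emph{every} possible signal by the corresponding sign. All but one of these outputs are symmetric noise, which conceals the sign completely. The remaining one has a bias that Bob knows and Eve does not.

The first stage uses the familiar device of guessing a transcript; compare \cite{ow}.

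\begin{prop}\label{prop:signs}
Let the forward channel be key-capable, and let $\nu>0$. There is a protocol without feedback after which Alice holds signs $T_1,\dots,T_N$, with $N$ a power of two, and Bob holds an index $F$ and a sign $\hat T$, such that
\begin{equation}\label{eq:signs}
\Pr\{\hat T\neq T_F\}\leq\nu,\qquad \E\big|\E[T_F|F,\mathbf Z]\big|\leq\nu .
\end{equation}
Here $\mathbf Z$ is everything that Eve has received.
\end{prop}
\begin{IEEEproof}
Fix $\nu'>0$. Take a public discussion protocol that generates a long key, and keep the bit of the key with the largest equivocation at Eve. By subadditivity of entropy and Pinsker's inequality, we obtain signs $T$ at Alice and $\hat T$ at Bob with $\Pr\{T\neq\hat T\}\leq\nu'$ and $\E|\E[T|\text{Eve's view}]|\leq\nu'$. By padding, we may assume that Bob sends exactly $b$ bits in this protocol.

Suppose for now that Alice has an error free public link. In one \emph{trial}, she draws $b$ fair bits as a guess of Bob's messages, carries out her side of the protocol against this guess, and publishes the guess and her own messages. Bob carries out his side silently. He accepts the trial if every bit he would have sent agrees with the guess.

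Each outcome of the original protocol occurs, together with acceptance, with $2^{-b}$ times its original probability. Thus a trial is accepted with probability $2^{-b}$, and an accepted trial has exactly the original law.

Alice performs $N$ independent trials, and $T_i$ is her sign in trial $i$. Bob lets $F$ be the first accepted trial and $\hat T$ his sign in it, with arbitrary values if none is accepted. Choose a power of two $N$ with $(1-2^{-b})^N\leq\nu'$. Given that trial $i$ is the first accepted one, it has the original law and is independent of the other trials.

Finally, Alice sends the public messages over the forward channel, with total error probability at most $\nu'$. Eve receives a randomized function of them. The second quantity in (\ref{eq:signs}) is the maximum of $\E[T_F\,\psi(F,\mathbf Z)]$ over sign-valued functions $\psi$. So each of the two failure events adds $O(\nu')$ to the quantities in (\ref{eq:signs}), with absolute constants. It remains to take $\nu'$ small.
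\end{IEEEproof}

We now describe the feedback signal. Fix $\tau>0$ and an $N\times N$ Hadamard matrix $(\mathsf H_{ij})$, and put $L=N\lceil\tau^2/(N\rho^2)\rceil$. Bob sends each entry $\mathsf H_{Fj}$ of row $F$ exactly $L/N$ times. Alice adds the outputs for entry $j$ to obtain $R_j$, and computes
\[
G_i=\frac1{\sqrt L}\sum_{j=1}^N\mathsf H_{ij}R_j,\qquad i=1,\dots,N .
\]
Given $F$, the vector $G$ is independent of the first stage. Its mean is $\rho\sqrt L\,e_F$, where $e_F$ is a coordinate vector, and its covariance is $(1-\rho^2)I$. Let $\rho\to0$ with $N$ and $\tau$ fixed. By the central limit theorem,
\begin{equation}\label{eq:clt}
G\to\tau e_F+(\xi_1,\dots,\xi_N)\ \text{ in law},\qquad L\,C_{BA}\to\tau^2/2,
\end{equation}
where the $\xi_i$ are standard normal, independent of each other and of the first stage.

\begin{thm}\label{thm:gap}
Fix a finite forward broadcast channel, and let the feedback links be BSCs with independent noises. If the forward channel is key-capable, then
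\[
\liminf_{\epsilon_b\to1/2}\ \inf_{0\leq\delta_b\leq1/2}\ \frac{C}{C_{BA}}\geq1 .
\]
If it is not key-capable and $\delta_b=0$, then $C=0$ for every $\epsilon_b$.
\end{thm}
\begin{IEEEproof}
When $\delta_b=0$, any protocol can be imitated by public discussion: Bob publishes $\tX$, and Alice adds the noise herself. This proves the second statement.

For the first, fix $\tau>0$, an odd quantizer $q$ with finitely many interval cells, and $\nu\in(0,\frac12)$. A round consists of the protocol of Proposition~\ref{prop:signs}, followed by the feedback signal above. Alice sets
\[
U=(U_1,\dots,U_N),\qquad U_i=q(T_iG_i).
\]
Eve's feedback output is a function of $F$ and of noise independent of everything else. So for every $\delta_b$,
\begin{equation}\label{eq:sigma}
\sigma\geq H(U|F,\mathbf Z)-H(U|F,\hat T).
\end{equation}

The variables on the right range over finite sets that do not depend on $\rho$. By (\ref{eq:clt}), their joint law, and hence the right side of (\ref{eq:sigma}), converges as $\rho\to0$. In the limit, the products $T_i\xi_i$ are again independent standard normal variables, independent of the first stage. Given $F$, the components $U_i$ with $i\neq F$ are therefore independent of $(U_F,\hat T,\mathbf Z)$, and their entropies cancel in (\ref{eq:sigma}). What is left is $U_F=q(\tau T_F+\xi)$, with an independent standard normal $\xi$.

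Let $\zeta(v)$ be the entropy of $q(\tau T+\xi)$ when $T$ is a sign with mean $v$. This function is continuous, even and concave on $[-1,1]$, and it depends only on $\tau$ and $q$. Put
\[
I_q=\zeta(0)-\zeta(1)=I\big(T;q(\tau T+\xi)\big),
\]
where $T$ is a fair sign. Concavity gives $\zeta(v)\geq\zeta(0)-|v|I_q$. With (\ref{eq:signs}) and Jensen's inequality, we obtain
\begin{align*}
H(U_F|F,\mathbf Z)&=\E\,\zeta\big(\E[T_F|F,\mathbf Z]\big)\geq\zeta(0)-\nu I_q,\\
H(U_F|F,\hat T)&=\E\,\zeta\big(\E[\hat TT_F|F,\hat T]\big)\leq\zeta(1-2\nu).
\end{align*}
Proposition~\ref{prop:round}, with $m_0=L$, now yields
\[
\liminf_{\rho\to0}\ \inf_{\delta_b}\frac C{C_{BA}}\geq\frac{\zeta(0)-\zeta(1-2\nu)-\nu I_q}{\tau^2/2}.
\]
The left side does not depend on $\nu$, $q$ or $\tau$. As $\nu\to0$, the numerator tends to $I_q$. As $q$ is refined, $I_q$ tends to $I(T;\tau T+\xi)$. Finally, this information is $\tau^2/2+o(\tau^2)$ as $\tau\to0$.
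\end{IEEEproof}

Combining the theorem with (\ref{eq:explicit}) gives the following.

\begin{corol}\label{cor:sep}
In the binary model, fix $0<\delta_f<\epsilon_f<\frac12$ and let $\epsilon_b\to\frac12$. Uniformly in $\delta_b\in[0,\frac12]$,
\[
1-o(1)\leq\frac C{C_{BA}}\leq\frac1{1-\eta},\qquad C\geq\Big(\frac{1-\eta}{\eta}-o(1)\Big)C_{\rm pub}.
\]
Since $\eta$ can be arbitrarily small, the constant in Theorem~\ref{thm:gap} is the best possible, and $C/C_{\rm pub}$ is unbounded even for $\delta_b=0$.
\end{corol}

\textbf{A numerical example}

Take $\epsilon_f=0.45$, $\delta_f=0.01$ and $\delta_b=0$. In the weak-feedback limit, each bit of feedback capacity yields between $1$ and $1.011$ secret bits. If the feedback is first turned into an error free public link, it yields less than $0.011$.

This is a statement about the limit. The number $N$ of trials may be very large, and the scheme needs $\rho^2$ to be small compared with $1/N$. Some such restriction is unavoidable, since (\ref{eq:upper}) gives $C\leq(\Gamma-1)\log2$ when $\delta_b=0$.

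\section{The Second Approach: Eavesdropper's Feedback Channel Is Also Weak}\label{sec:second}

If the feedback is weak because Bob has little power, then Eve's copy is weak too, although it may be far stronger than Alice's. In this case we let Bob echo what he has received. Alice does not try to recover it. She adds a suitable multiple of her own input to the echo, and uses the sum as the variable $U$ of Proposition~\ref{prop:round}.

Her input by itself would favor Eve. At Bob, however, its contribution adds coherently to that of the echoed noise, and the cross term outweighs what Eve gains.

\begin{thm}\label{thm:gauss}
In the Gaussian model, for all fixed $0<\eta<1$, $P_f>0$ and $0\leq g<\infty$,
\[
\lim_{P_b\to0}\frac C{C_{BA}}=\frac1{1-\eta}.
\]
\end{thm}
\begin{IEEEproof}
The upper bound is (\ref{eq:explicit}). For the lower bound, fix $0<p\leq P_f$ and $\theta>0$, and put $w=\sqrt\eta/(1-\eta)$. In one round, Alice sends a single normal symbol $X$ of mean zero and variance $p$, and Bob returns $\tX=\theta Y$. Alice forms
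\[
U=\tY+\theta\Big(\frac wp-\sqrt\eta\Big)X=\theta\Psi+\xi_3,\qquad\text{where }\ \Psi=\xi_1+\frac wpX .
\]
All variables are jointly Gaussian. For $O=Y$ or $O=(Z,\tZ)$,
\[
I(U;O)=-\frac12\log\Big(1-\frac{\theta^2\Var\E[\Psi|O]}{1+\theta^2\Var\Psi}\Big).
\]
The covariance of $\Psi$ with $Y$ is $1+w\sqrt\eta$, and its covariance with $Z$ is $w$. The covariances of $\tZ=g\theta Y+\xi_4$ with $\Psi$ and $Z$ are $O(\theta)$, while $\Var\tZ\geq1$. Hence $\Var\E[\Psi|Z,\tZ]\to\Var\E[\Psi|Z]$ as $\theta\to0$, and
\[
I(U;Y)-I(U;Z,\tZ)=\frac{\theta^2}2\Big[\frac{(1+w\sqrt\eta)^2}{1+\eta p}-\frac{w^2}{1+p}\Big]+o(\theta^2).
\]
The feedback energy of the round is $\mathcal E=\theta^2(1+\eta p)$. Since $(1+w\sqrt\eta)^2-w^2=1/(1-\eta)$, for any $\gamma<1/(1-\eta)$ we can choose first $p$ and then $\theta$ so that
\[
I(U;Y)-I(U;Z,\tZ)>\gamma\,\mathcal E/2 .
\]
A sufficiently fine finite quantization of $U$ keeps this inequality, because it nearly preserves the first information and cannot increase the second. For the quantized variable, the difference equals $\sigma$.

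Now let $P_b\to0$ with the round fixed. Bob meets his power constraint by following the echo with silence, so that $m_0=\lceil\mathcal E/P_b\rceil$. Then $m_0C_{BA}\to\mathcal E/2$, and Proposition~\ref{prop:round} gives $\liminf C/C_{BA}\geq\gamma$.
\end{IEEEproof}

Thus the least received feedback energy per secret bit, relative to the noise density, is
\[
E_b/N_0=(1-\eta)\log2 .
\]
It is the same as for $g=0$, when Eve does not hear the feedback at all. Neither way of creating a public link attains it. Making the feedback link public loses at least a factor $1/\eta$, by (\ref{eq:explicit}). Making the forward link public replaces $\Gamma$ by one, and so loses at least a factor $1/(1-\eta)$.

\begin{rem}
Theorem~\ref{thm:gauss} also holds with multiple antennas and independent white noises. Let $H_B$ and $H_E$ be the forward channel matrices, and suppose that the least $\eta$ with $H_B^{\mathsf T}H_B\preceq\eta H_E^{\mathsf T}H_E$ lies in $(0,1)$. Then $H_B=\sqrt\eta\,MH_E$ for a contraction $M$. Bob could therefore simulate his output from $\sqrt\eta\,H_EX$ plus white noise, and (\ref{eq:explicit}) applies to these parallel scalar channels. For achievability, Alice transmits along a direction that attains $\eta$, and Bob uses the strongest mode of his feedback channel.
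\end{rem}

The same idea applies to binary channels.

\begin{prop}\label{prop:echo}
In the binary model, fix $0<\delta_f<\epsilon_f<\frac12$, and let $\epsilon_b$ and $\delta_b$ both tend to $\frac12$, at any relative speed. Then
\[
\frac{(1-\lambda_B^2)^2}{1-\eta}-o(1)\leq\frac C{C_{BA}}\leq\frac1{1-\eta}.
\]
\end{prop}
\begin{IEEEproof}
Fix an integer $L$ and a real number $c$. Alice sends a fair sign $X$, and Bob returns $Y$ a total of $L$ times. Alice replaces each received symbol by $\operatorname{sgn}(c)X$, independently with probability $|c|\rho$, and lets $U$ be the sum of the $L$ results. Given $(X,Y)$, the summands are independent with mean $\rho\Psi+O(\rho^2)$, where $\Psi=Y+cX$.

Let $P_0$ be the law of a sum of $L$ fair signs. For $O=Y$ or $O=(Z,\tZ^L)$, we have $\Pr\{U=u|O\}=P_0(u)\big(1+\rho u\,\E[\Psi|O]+O(\rho^2)\big)$. Hence, uniformly in $\delta_b$,
\[
I(U;O)=\frac{L\rho^2}2\Var\E[\Psi|O]+O(\rho^3).
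\]
As $\delta_b\to\frac12$, the output $\tZ^L$ becomes independent of $(X,Y,Z)$. Therefore
\[
\frac{\sigma}{L\,C_{BA}}\to(1+c\lambda_B)^2-\lambda_E^2(\lambda_B+c)^2 .
\]
The choice $\lambda_B+c=\lambda_B(1-\lambda_B^2)/(\lambda_E^2-\lambda_B^2)$ makes the limit equal to $(1-\lambda_B^2)^2/(1-\eta)$. Apply Proposition~\ref{prop:round} with $n_0=1$, $m_0=L$ and $|\mathcal U|=L+1$, and then let $L\to\infty$. The upper bound is (\ref{eq:explicit}).
\end{IEEEproof}

\textbf{Another numerical example}

For $\epsilon_f=0.45$ and $\delta_f=0.44$, all limit points of $C/C_{BA}$ in Proposition~\ref{prop:echo} lie between $3.20$ and $3.28$. The direct scheme of \cite{aw} cannot exceed one, because $R_{s,u}\leq C_{BA}$.

\section{The Third Approach: Decoded Feedback}\label{sec:third}

If Eve hears the feedback well and $\Gamma$ is large, Theorem~\ref{thm:gap} is far from the upper bound. In this case it pays to raise $\tau$ until Alice can read $F$. Bob uses $F$ to select a frame in which his noise was favorable, as in key agreement by acknowledgments \cite{arq}. Inside a frame we use pulse positions, as in \cite{verdu}.

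\begin{prop}\label{prop:decoded}
Fix a finite forward channel with conditionally independent outputs and $C_{AB}>0$, and let the feedback be as in the binary model. Then $\liminf_{\epsilon_b\to1/2}\inf_{\delta_b}C/C_{BA}\geq\Gamma-1$.
\end{prop}
\begin{IEEEproof}
We may assume $\Gamma>1$. For $1<\gamma<\Gamma$, choose $\mu$ and $Q$ such that $d_B>d_E+\gamma d$, where
\[
d_B=D(\mu_Y\|QW),\qquad d_E=D(\mu_XV\|QV),\qquad d=D(\mu\|\mu_X\times W).
\]
Mixing $Q$ with a small weight $t$ of the uniform law raises $d_E$ by at most $-\log(1-t)$, and $d_B$ is lower semicontinuous. So we may assume that $Q$ has full support. By continuity, we may then assume that $\mu$ is rational.

Fix a small $\nu>0$, and let $\ell\to\infty$ along lengths for which $\mu$ is a type. Take a power of two $N$ and an integer $M$ with
\[
\log N=\ell(d+\nu)+O(1),\qquad \log M=\ell(d_B-d-2\nu)+O(1).
\]
Alice sends $N$ independent frames, each made of $M$ slots of length $\ell$. In frame $i$ she picks a uniform slot $J_i$, the pulse, and fills it with a uniform sequence of type $\mu_X$. The other slots are i.i.d.\ with law $Q$. Bob marks every slot whose output has type $\mu_Y$. He lets $(F,\hat J)$ be the frame and position of the first marked slot, or $(1,1)$ if there is none.

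A pulse is marked with probability at least $e^{-\ell d-o(\ell)}$, and any other slot with probability at most $e^{-\ell d_B}$. Let $F^\circ$ be the first frame whose pulse is marked, or $1$ if there is none. Our choice of $N$ and $M$ gives $(F,\hat J)=(F^\circ,J_{F^\circ})$ with probability tending to one. The probability that a pulse is marked is the same for all inputs of type $\mu_X$. Hence $F^\circ$ is independent of the $J_i$, the inputs and Eve's outputs $\mathbf Z$, jointly.

The law of a pulse has marginals $\mu_X$ and is at most $(\ell+1)^{|\mathcal X|}\mu_X^\ell$. Comparing Eve's output in a frame with the i.i.d.\ law $QV$, we obtain $I(J_i;\mathbf Z)\leq\ell d_E+|\mathcal X|\log(\ell+1)$. Therefore
\[
H(J_{F^\circ}|F^\circ,\mathbf Z)\geq\ell(d_B-d_E-d-2\nu)-o(\ell).
\]

Bob sends $F$ with the signal of Section~\ref{sec:first}, now with $\tau^2=2(1+\nu)\log N$. Alice takes $\hat F=\arg\max_iG_i$ and $U=(\hat F,J_{\hat F})$. Let $\rho\to0$ first. In the limit (\ref{eq:clt}), $\Pr\{\hat F\neq F\}\to0$ as $\ell\to\infty$, since the maximum of $N$ standard normal variables is $(1+o(1))\sqrt{2\log N}$ in probability.

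The pairs $U$, $(F,\hat J)$ and $(F^\circ,J_{F^\circ})$ thus agree with probability tending to one, and $\log(NM)=O(\ell)$. Fano's inequality gives $H(U|B)=o(\ell)$ and
\[
H(U|E)\geq H(U|F,\mathbf Z)\geq H(J_{F^\circ}|F^\circ,\mathbf Z)-o(\ell).
\]
By Proposition~\ref{prop:round} and (\ref{eq:clt}), the limit inferior in the statement is at least
\[
\frac{d_B-d_E-d-2\nu}{(1+\nu)(d+\nu)},
\]
which exceeds $\gamma-1$ for small $\nu$.
\end{IEEEproof}

\begin{thm}\label{thm:two}
Fix a finite, key-capable forward channel with conditionally independent outputs and $\Gamma<\infty$. For instance, take BSCs with $0<\delta_f<\epsilon_f<\frac12$. Let the feedback be as in the binary model, with $\epsilon_b\to\frac12$. Uniformly in $\delta_b\in[0,\frac12]$,
\[
\max\{1,\Gamma-1\}-o(1)\leq\frac C{C_{BA}}\leq\Gamma .
\]
The two constants differ by a factor of at most two.
\end{thm}
\begin{IEEEproof}
Combine Theorem~\ref{thm:gap}, Proposition~\ref{prop:decoded} and Corollary~\ref{cor:upper}, and note that $\max\{1,\Gamma-1\}\geq\Gamma/2$.
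\end{IEEEproof}

\section{Conclusions}\label{sec:concl}

We bounded the secrecy that any interactive protocol can obtain from a noisy feedback channel when the forward noises are independent. We then gave schemes that meet or approach this bound when the feedback is weak. Table~\ref{tab} collects the results for the binary and Gaussian models. They show that the value of a public feedback channel is not determined by its capacity, and that correcting its errors can destroy almost all of that value.

\begin{table}[h]
\caption{Bounds on $C/C_{BA}$ as $C_{BA}\to0$, for a fixed forward channel. In both models $\Gamma\leq1/(1-\eta)$.}\label{tab}
\centering
\begin{tabular}{|l|c|c|}
\hline
Channel conditions & Achievable & Upper bound\\
\hline\hline
Gaussian, any finite $g$ & $1/(1-\eta)$ & $1/(1-\eta)$\\
\hline
Binary, any $\delta_b$ including $0$ & $\max\{1,\Gamma-1\}$ & $\Gamma$\\
\hline
Binary, $\delta_b\to1/2$ & $(1-\lambda_B^2)^2/(1-\eta)$ & $1/(1-\eta)$\\
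\hline
\end{tabular}
\end{table}

We have not found the exact limit for fixed binary forward channels, nor the capacity at a fixed feedback quality. It also remains open how weak a perfectly overheard feedback channel must be before the effect of Theorem~\ref{thm:gap} appears.

\appendices

\section{Proof of Proposition~\ref{prop:eta}}

\subsection{Reduction to a Functional Inequality}

In both models there is a channel $K$ from $Z$ to $Y$ with $VK=W$. In the binary model it is the BSC with crossover probability $(1-\sqrt\eta)/2$. In the Gaussian model it maps $z$ to $\sqrt\eta\,z+\sqrt{1-\eta}\,\xi$, with $\xi$ standard normal. Let $K\phi(z)$ be the mean of $\phi$ under $K(\cdot|z)$, and put $s=1-\eta$. We shall show that, for every input $x$ and every positive $\phi$ with bounded logarithm,
\begin{equation}\label{eq:rh}
\E_{V(\cdot|x)}\log K\phi\geq\frac1s\log\E_{W(\cdot|x)}\phi^s .
\end{equation}
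Assume this for the moment. Using the variational formula for the divergence before and after (\ref{eq:rh}), we get
\begin{align*}
\E_{\mu_Y}\log\phi
&\leq\frac1sD(\mu\|\mu_X\times W)+\E_{\mu_X}\Big[\frac1s\log\E_{W(\cdot|X)}\phi^s\Big]\\
&\leq\frac1sD(\mu\|\mu_X\times W)+\E_{\mu_XV}\log K\phi\\
&\leq\frac1sD(\mu\|\mu_X\times W)+D(\mu_XV\|QV)+\log\E_{QW}\phi .
\end{align*}
The supremum of $\E_{\mu_Y}\log\phi-\log\E_{QW}\phi$ over $\phi$ is $D(\mu_Y\|QW)$. This proves (\ref{eq:gamma}) with the constant $1/s$.

\subsection{The Gaussian Case}

Let $\xi$ and $\xi'$ be jointly normal standard variables with correlation $\sqrt\eta$. Borell's reverse hypercontractivity theorem \cite{borell} states that, for positive $f$,
\[
\E\log\E[f(\xi')|\xi]\geq\frac1{1-\eta}\log\E f(\xi')^{1-\eta}.
\]
As in \cite{lo}, we apply it to $f(t)=\phi(\sqrt\eta\,x+t)$. This gives (\ref{eq:rh}).

\subsection{The Binary Case}

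By symmetry, take $x=1$. For $u\in(\delta_f,\epsilon_f]$, put $\lambda=1-2u$ and $r=1-\lambda^2/\lambda_E^2\in(0,1)$. Define
\[
\phi_u(\pm1)=\frac{\phi(1)+\phi(-1)}2\pm\frac{\lambda_B}{\lambda}\cdot\frac{\phi(1)-\phi(-1)}2,
\qquad
\Phi(u)=\frac1r\log\big[(1-u)\phi_u(1)^r+u\,\phi_u(-1)^r\big].
\]
The right side of (\ref{eq:rh}) is $\Phi(\epsilon_f)$, and the left side is the limit of $\Phi(u)$ as $u\downarrow\delta_f$. It is therefore enough to show that $\Phi'\leq0$.

We have $dr/du=4(1-r)/\lambda$ and $\partial_u\phi_u(y)=(\phi_u(y)-\phi_u(-y))/\lambda$. Put
\[
\theta=\log\frac{\phi_u(-1)}{\phi_u(1)},\qquad \Lambda=1-u+ue^{r\theta},\qquad \psi(\theta)=e^\theta-1-\frac{e^{r\theta}-1}r .
\]
Differentiation gives
\begin{equation}\label{eq:deriv}
\lambda\Lambda\,\Phi'=\frac{4(1-r)}{r^2}\big[ur\theta e^{r\theta}-\Lambda\log\Lambda\big]-\big[(1-u)\psi(\theta)+ue^{r\theta}\psi(-\theta)\big].
\end{equation}
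Both brackets vanish if $\theta=0$, so assume $\theta\neq0$.

The two-point logarithmic Sobolev inequality \cite{dsc} states that, if $f$ takes the values $f_0$ and $f_1$ with probabilities $1-u$ and $u$, then
\[
\E[f^2\log f^2]-\E f^2\log\E f^2\leq u(1-u)\,\frac{\log(1-u)-\log u}{1-2u}\,(f_1-f_0)^2 .
\]
The logarithmic mean of $u$ and $1-u$ is at least their geometric mean, so the coefficient of $(f_1-f_0)^2$ is at most $\sqrt{u(1-u)}$. With $f_0=1$ and $f_1=e^{r\theta/2}$, the first bracket in (\ref{eq:deriv}) is at most
\begin{equation}\label{eq:first}
\sqrt{u(1-u)}\,(e^{r\theta/2}-1)^2 .
\end{equation}

For the second bracket, define
\[
J(v)=\iint_{a,b\geq0,\ a+b\leq1}e^{ar\theta+bv}\,da\,db,
\]
which is the second divided difference of the exponential at $0$, $r\theta$ and $v$. Direct evaluation gives
\[
\psi(\theta)=(1-r)\theta^2J(\theta),\qquad
e^{r\theta}\psi(-\theta)=(1-r)\theta^2J(r\theta-\theta),\qquad
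J(r\theta/2)=\frac{2(e^{r\theta/2}-1)^2}{r^2\theta^2}.
\]
By the Cauchy--Schwarz inequality, $J(\theta)J(r\theta-\theta)\geq J(r\theta/2)^2$. The inequality between arithmetic and geometric means then shows that the second bracket is at least
\[
2\sqrt{u(1-u)}\,(1-r)\theta^2J(r\theta/2)=\frac{4(1-r)}{r^2}\sqrt{u(1-u)}\,(e^{r\theta/2}-1)^2 .
\]
Together with (\ref{eq:deriv}) and (\ref{eq:first}), this gives $\Phi'\leq0$. \hfill$\Box$

\end{document}
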